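\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\IR}{\mathbb{R}}
\newcommand{\IZ}{\mathbb{Z}}
\newcommand{\BR}{B_R^d}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\sgn}{sign}
\DeclareMathOperator{\ReLU}{ReLU}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}

\title{Sharp Depth Bounds for Implicit Hypersurface Approximation in Deep ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many layers a fully-connected ReLU network of width $d+1$ needs for its zero contour in $\IR^{d+1}$ to approximate the graph of a $C^2$-function of $d$ variables with tolerance $\varepsilon$. Vallin, Larsson and Larson proved that $O(\varepsilon^{-(d+1)})$ layers suffice. We show that for every $d\geq 7$ the worst-case number of layers is of exact order $\varepsilon^{-(d+2)/4}$. The lower bound holds for all $d\geq 4$ with no restriction on the weights, and it exceeds the depth $\varepsilon^{-d/4}$ that suffices at a larger constant width. For $d\leq 6$ we lower the exponent from $d+1$ to $\min(d/2,2)$, up to logarithmic factors. The construction sweeps the domain with projections, gathers the points near lattices, and performs reversible bit extraction in small neighborhoods of the lattice points. The lower bound comes from counting polygonal paths in the level sets of the network near a saddle-shaped graph.
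\end{abstract}

\section{Introduction}
The approximation capacity of deep ReLU networks is well understood when each layer has some neurons to spare. One can then store the input in some neurons and compute in the others. When the width equals the input dimension this is no longer possible, since every neuron that is switched off destroys information about the input. Such networks are not universal approximators of continuous functions. Nevertheless, Vallin, Larsson and Larson \cite{VLL} showed that their zero contours, which are the decision boundaries in binary classification, can approximate the graph of any $C^2$-function. This paper is about the depth that this requires.

\paragraph{Contributions.} Consider functions on a ball of radius $R$ in $\IR^d$ with second derivatives bounded by $D$, a tolerance $\varepsilon$, and networks on $\IR^{d+1}$ of width $d+1$. Set $\rho=DR^2/\varepsilon$. The main theorem of \cite{VLL} gives the depth $N\lesssim\rho^{d+1}$. We prove the following, with constants depending only on $d$.
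\begin{itemize}
\item For $d\geq 7$, the same conclusion is reached at the same width with
\begin{align}
N\lesssim\rho^{(d+2)/4}
\end{align}
For $d\leq 6$, depth $\rho^{\min(d/2,2)}$ suffices, up to a logarithmic factor when $d=2,5,6$.
\item For $d\geq 4$, there are functions in this class for which every approximating network has
\begin{align}
N\gtrsim\rho^{(d+2)/4}
\end{align}
\end{itemize}
The optimal depth is thus determined up to a constant for $d\geq7$ and up to a logarithmic factor for $d=6$. For $d\leq5$ we improve on \cite{VLL} but do not prove optimality.

\paragraph{Related Works.} The closest work is \cite{VLL}, which builds on the description of ReLU layers as projections in \cite{VLLgeom}. From these papers we take the problem, the reduction to projections onto half-spaces, and the idea of projecting the graph approximately along itself. We know of no earlier improvement of the exponent $d+1$ for this problem.

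Hanin and Sellke \cite{HS} proved that width $d+1$ is the minimum for uniform approximation of continuous functions of $d$ variables. Their construction repeatedly cuts corners off a convex set and has depth $O(\varepsilon^{-(d+1)})$ for Lipschitz functions. Their proof of minimality shows that, when the width equals the input dimension, the level sets outside one convex region are unbounded; see also \cite{Johnson,Beise}. The paths in our lower bound are a quantitative development of that argument.

For wider networks, the bit extraction technique of \cite{BMM,BHLM} was turned into optimal approximation rates by Yarotsky \cite{Yar18}. Siegel \cite{Siegel} proved the optimal rate on Sobolev classes at width $25d+31$, which for two bounded derivatives means depth $O(\varepsilon^{-d/4})$, and Nagler \cite{Nagler} obtained optimal rates jointly in width and depth. Closer to the minimal width, Liu and Chen \cite{LC} reach the optimal rate for continuous functions of $d$ variables at width $d+1$ in $L^p$, $p<\infty$, and at width $d+11$ in the uniform norm. Hernandez and Zuazua \cite{HZ} give $L^p$ rates at width $d+1$ with explicit bounds on the weights. In all these rate results the width exceeds the input dimension, so they do not cover our setting, where the input has $d+1$ coordinates.

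Lower bounds are usually derived by combining sums of bump functions with VC-dimension estimates \cite{Yar17,GJ,BHLM}. Here this gives $N\gtrsim\varepsilon^{-d/4}$. We also use bumps and sign patterns of polynomials, and gain the factor $\varepsilon^{-1/2}$ from the geometry of narrow networks. In the upper bound, the elementary moves resemble the one-neuron residual blocks of \cite{LJ}, and we erase intermediate results by running a computation backwards, which is Bennett's idea \cite{Bennett}.

\paragraph{Outline.} Section~\ref{sec:problem} states the problem and the results. In Section~\ref{sec:structure} we express networks through projections and show how projections can execute a program. The upper bound is proved in Section~\ref{sec:upper} and the lower bound in Section~\ref{sec:lower}. Section~\ref{sec:conclusions} contains conclusions, and the proofs of several lemmas are collected in Appendix~\ref{app}.

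\section{Approximation Problem}\label{sec:problem}
Throughout, the constants in $\lesssim$ and $O(\cdot)$ depend only on $d$, and $\sigma(t)=\max(t,0)$.

\begin{definition}[Target Hypersurfaces]
Let $\BR\subset\IR^d$ be the open ball of radius $R$ about the origin. For $D>0$, let $\mathcal{C}(R,D)$ be the set of $\phi\in C^2(\BR)$ whose second-order partial derivatives have modulus at most $D$. We write $\Gamma_\phi$ for the graph of $\phi$, and define its $\varepsilon$-band by
\begin{align}
\Sigma_\phi^\varepsilon=\{(x,y)\in\BR\times\IR:|y-\phi(x)|\leq\varepsilon\}
\end{align}
\end{definition}

\begin{definition}[Networks]
A \emph{network} of depth $N$ is a function
\begin{align}
F=L\circ T_N\circ\dots\circ T_1,\qquad T_k(p)=\ReLU(A_kp+b_k)
\end{align}
on $\IR^{d+1}$, where $A_k\in\IR^{(d+1)\times(d+1)}$, $b_k\in\IR^{d+1}$, the function $L$ is affine and real-valued, and $\ReLU$ applies $\sigma$ to each coordinate. Its zero contour is $\Gamma=\{p\in\BR\times\IR:F(p)=0\}$.
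\end{definition}

\begin{definition}[Strong and Weak Approximation]
A network approximates $\Gamma_\phi$ \emph{strongly} with tolerance $\varepsilon$ if there is a continuous piecewise linear function $\hat\phi$ with
\begin{align}
\boxed{\sup_{\BR}|\phi-\hat\phi|\leq\varepsilon,\qquad \sgn F(x,y)=\sgn(\hat\phi(x)-y)\quad\text{on }\BR\times\IR}
\end{align}
It approximates $\Gamma_\phi$ \emph{weakly} with tolerance $\varepsilon$ if $\Gamma\subseteq\Sigma_\phi^\varepsilon$ and every path in $\BR\times\IR$ from a point below the band to a point above it meets $\Gamma$.
\end{definition}

The result of \cite{VLL} is given in two forms: $\Gamma$ is the graph of such a $\hat\phi$, and $F$ has the sign of $\phi(x)-y$ outside the band. Strong approximation implies both, and each implies weak approximation.

\subsection{Main Results}

\begin{thm}[Upper Bound]\label{thm:upper}
Let $\phi\in\mathcal{C}(R,D)$ and $\rho=DR^2/\varepsilon\geq2$. There is a network of width $d+1$ that approximates $\Gamma_\phi$ strongly with tolerance $\varepsilon$ and has depth
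\begin{align}
\boxed{
N\lesssim\begin{cases}
\rho^{d/2}&d=1,3,4\\
\rho\,(\log\rho)^4&d=2\\
\rho^{2}(\log\rho)^8&d=5,6\\
\rho^{(d+2)/4}&d\geq7
\end{cases}}
\end{align}
\end{thm}

\begin{thm}[Lower Bound]\label{thm:lower}
Let $d\geq4$, and let $\rho=DR^2/\varepsilon$ exceed a sufficiently large constant depending on $d$. There is a function $\phi\in\mathcal{C}(R,D)$ such that every network of width $d+1$ that approximates $\Gamma_\phi$ weakly with tolerance $\varepsilon$ has depth
\begin{align}
\boxed{N\gtrsim\rho^{(d+2)/4}}
\end{align}
\end{thm}

\begin{rem}[The Cost of Width $d+1$]
By \cite[Theorem~1]{Siegel}, functions in the unit ball of $W^{2,\infty}([0,1]^d)$ are approximated uniformly with error $O(N^{-4/d})$ at width $25d+31$ and depth $N$. After the normalization in Section~\ref{sec:upper}, and with $y$ carried in two further neurons, this gives strong approximation at width $25d+33$ and depth $O(\rho^{d/4})$. Theorem~\ref{thm:lower} shows that this rate is out of reach at width $d+1$ when $d\geq4$. For $d\geq7$ the loss is exactly of order $\rho^{1/2}$.
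\end{rem}

\subsection{Proof Outline}
Let $h$ be of order $\rho^{-1/2}$, the mesh size at which piecewise linear interpolation has the required accuracy.
\begin{itemize}
\item We regard $x_1$ as time and push a hyperplane across the domain. The points already collected on it run a program that changes their other coordinates. New points join at every moment, so the program has to give a correct result wherever it is entered.
\item We split the function into levels and update the height $y$ for each level at its own frequency. Updating one mesh node at a time gives depth $h^{-d}$ for $d\geq3$.
\item To do better, we steer the points towards lattices. Near a lattice point, the small offsets of the coordinates can serve as registers for bit extraction. For the finest level there are $h^{-1}$ updates, each has about $h^{-(d-2)/2}$ instructions, and each instruction takes about $h^{-1}$ layers. The product is $h^{-(d+2)/2}$.
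\item For the lower bound we hide one bit in each of about $h^{-d}$ cells along a saddle. The bit can be read from a polygonal path in a level set of the network. In a typical cell only $O(Nh^2)$ projections offer this path a choice. Counting sign patterns then gives $h^{-d}\lesssim N\cdot Nh^2$.
\end{itemize}

\subsection{Application to Binary Classification}
Suppose that $\phi>\varepsilon$ on $X_1\subset\BR$ and $\phi<-\varepsilon$ on $X_2\subset\BR$. For the network in Theorem~\ref{thm:upper}, the sign of $F(x,0)$ separates $X_1$ from $X_2$, so the classification result of \cite{VLL} holds with the smaller depth. Theorem~\ref{thm:lower} concerns the separation of all points above the band from all points below it. It makes no claim about data confined to the hyperplane $y=0$.

\section{Geometrical Structure of Narrow Networks}\label{sec:structure}
\subsection{Layers as Projections}
By a \emph{projection} we mean a map of $\IR^{d+1}$ of the form
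\begin{align}
\pi(p)=p-\sigma(\ell(p))\,v,\qquad \ell\text{ affine},\quad\nabla\ell\cdot v=1
\end{align}
It fixes the half-space $\{\ell\leq0\}$ and sends all other points along $v$ to the hyperplane $\{\ell=0\}$. The next lemma is essentially contained in \cite{VLLgeom,VLL}. A proof is included in Appendix~\ref{app:structure}.

\begin{lem}[Networks and Projections]\label{lem:layers}\leavevmode
\begin{enumerate}
\item[(a)] Let $\pi_1,\dots,\pi_m$ be projections whose functions $\ell_k$ do not depend on $y$. The last coordinate of $\pi_m\circ\dots\circ\pi_1(x,y)$ is then $y-\hat f(x)$ with $\hat f$ continuous and piecewise linear, and some network of depth $m+2$ has the sign of $\hat f(x)-y$ on $[0,1]^d\times\IR$.
\item[(b)] A network of depth $N$ with invertible matrices is a composition of $(d+1)N$ projections followed by an affine function.
\end{enumerate}
\end{lem}

\subsection{Sweeping the Domain}
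Let $d\geq2$ and $n=d-1$, and write $x=(s,z)\in\IR\times\IR^n$.

\begin{definition}[Moves, Programs and Tails]
A \emph{tent} is a function $\chi=\sigma(\min_j\lambda_j)$ on $\IR^n$, where the minimum is over at most $d^2$ affine functions $\lambda_j$. A \emph{move} is a map
\begin{align}
(z,y)\mapsto(z,y)+\chi(z)\,\xi
\end{align}
with $\chi$ a tent and $\xi\in\IR^{n+1}$. A \emph{program} is a finite sequence of moves. A \emph{tail} of a program begins at any one of its moves, executes that move with $\xi$ replaced by $\vartheta\xi$ for some $\vartheta\in[0,1]$, and then executes all later moves. The \emph{output} of a program or tail at $z$ is the total amount it adds to $y$ when started from $z$.
\end{definition}

\begin{lem}[Sweep]\label{lem:sweep}
Let a program with $m$ moves be divided into nonempty consecutive blocks $\cB_1,\dots,\cB_{1/\tau}$. There are a continuous piecewise linear function $\hat f$ and a network of depth $O(m)$ with the sign of $\hat f(x)-y$ on $[0,1]^d\times\IR$, such that the following holds. If $(k-1)\tau\leq s\leq k\tau$ and $z\in[0,1]^n$, then $-\hat f(s,z)$ is the output at $z$ of a tail that begins in $\cB_k$.
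\end{lem}
\begin{proof}
All values of $z$ that occur while a tail is run from $[0,1]^n$ lie in one bounded set. Divide $[(k-1)\tau,k\tau]$ into consecutive windows, one for each move of $\cB_k$. Consider a move with window $[a,b]$ and midpoint $c$, and choose $\kappa>0$ so that all $\kappa|\lambda_j|<(b-a)/2$ on this bounded set. We represent the move by the following projections, in this order:
\begin{align}
\begin{split}
s&\leftarrow\max(s,\,c-\kappa\lambda_j(z))\qquad\text{for each }j\\
(s,z,y)&\leftarrow(s,z,y)+\sigma(c-s)\,(1,\xi/\kappa)\\
s&\leftarrow\max(s,b)
\end{split}
\end{align}
A point with $s\geq b$ is unchanged. A point with $a\leq s\leq b$ ends with $s=b$, and its coordinates $(z,y)$ are increased by
\begin{align}
\min\bigl(\sigma(c-s)/\kappa,\ \chi(z)\bigr)\,\xi=\vartheta\chi(z)\,\xi
\end{align}
where $\vartheta\in[0,1]$, and we can take $\vartheta=1$ if $s=a$. Thus an input is left alone until its own window, undergoes part of that move, and then undergoes all later moves in full. It remains to apply Lemma~\ref{lem:layers}(a).
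\end{proof}

\section{Transporting the Graph}\label{sec:upper}
\subsection{A Multilevel Decomposition}
\paragraph{Normalization.} Affine changes of the input can be absorbed in the first layer. We map $\BR$ to the ball of radius $1/4$ about the center of $[0,1]^d$, and subtract from $\phi$ and from $y$ the tangent plane at the center. The resulting function has $C^{1,1}$-norm $O(DR^2)$. By Whitney's extension theorem \cite[Chapter~VI]{Stein} it extends to $\IR^d$ with $C^{1,1}$-norm of the same order. Multiplying by a cutoff and dividing by a constant times $DR^2$, we obtain $f\in C^1(\IR^d)$, supported in $(0,1)^d$, with
\begin{align}
|\nabla f|\leq1,\qquad\Lip(\nabla f)\leq1
\end{align}
It suffices to approximate $f$ on $[0,1]^d$ with error $O(h^2)$, where $h=2^{-J}$, $J\geq1$, and $h^{-2}$ is comparable to a sufficiently large constant times $\rho$.

\paragraph{Scales.} Assume $d\geq2$. For $0\leq i\leq J$ define
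\begin{align}
\mu_i=2^ih,\qquad j_i=i+\lceil3\log_2(i+1)\rceil,\qquad\delta_i=2^{-j_i}h,\qquad\varepsilon_i=\frac{h^2}{(i+1)^2}
\end{align}
and set $\tau=\delta_J$. Level $i$ will have mesh size $\mu_i$, time step $\delta_i$ and error $O(\varepsilon_i)$. We have
\begin{align}\label{eq:scales}
(j_i+1)\delta_i\mu_i\lesssim\varepsilon_i,\qquad\sum_i\varepsilon_i\lesssim h^2,\qquad\tau\leq\varepsilon_i,\qquad\tau^{-1}\lesssim h^{-2}J^3
\end{align}

\paragraph{Levels.} Let $I_i$ denote nodal interpolation in the variable $z$ on the grid $\mu_i\IZ^n\cap[0,1]^n$. In Section~\ref{sec:direct} it is piecewise linear interpolation on the Kuhn triangulation, which is cut out by the hyperplanes $z_a\in\mu_i\IZ$ and $z_a-z_b\in\mu_i\IZ$. After that it is piecewise multilinear interpolation. In both cases the range $V_i$ of $I_i$ contains $V_{i+1}$, affine functions are reproduced, and $I_ig(z)$ is a convex combination of values of $g$ at distance $O(\mu_i)$ from $z$. Therefore
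\begin{align}\label{eq:interp}
\|g-I_ig\|_\infty\lesssim\mu_i\Lip(g),\qquad\|g-I_ig\|_\infty\lesssim\mu_i^2\Lip(\nabla g)
\end{align}
Put $f_i=I_if-I_{i+1}f$ for $0\leq i<J$. Then $f_i(s,\cdot)\in V_i$ and $f_i(1,\cdot)=0$. Moreover, on $[0,1]^d$,
\begin{align}\label{eq:levels}
\Bigl\|f-\sum_{i<J}f_i\Bigr\|_\infty\lesssim h^2,\qquad\|f_i\|_\infty\lesssim\mu_i^2,\qquad\Lip(f_i)\lesssim\mu_i
\end{align}
The first two bounds follow from \eqref{eq:interp} and $I_Jf=0$. The third follows in the variable $z$ from $\Lip(g)\lesssim\mu_i^{-1}\|g\|_\infty$ for $g\in V_i$, and in the variable $s$ by applying the first bound in \eqref{eq:interp} to $\partial_sf$.

Call a program with blocks $\cB_1,\dots,\cB_{1/\tau}$ \emph{accurate} if, for all $k$ and all $z\in[0,1]^n$,
\begin{align}\label{eq:accurate}
\boxed{\text{every tail that begins in $\cB_k$ has output $-f(k\tau,z)+O(h^2)$ at $z$}}
\end{align}
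For an accurate program, Lemma~\ref{lem:sweep} gives $\|f-\hat f\|_\infty\lesssim h^2$. Our task is therefore to find a short accurate program.

\subsection{A Direct Construction}\label{sec:direct}
\begin{prop}[Nodewise Updates]\label{prop:direct}
There is an accurate program with $O(h^{-2}J^4)$ moves if $d=2$, and with $O(h^{-d})$ moves if $d\geq3$.
\end{prop}
\begin{proof}
The nodal basis function of $V_i$ at a node $z^*$ is the tent
\begin{align}
\sigma\Bigl(\min_{0\leq a\neq b\leq n}(1-u_a+u_b)\Bigr),\qquad u=(z-z^*)/\mu_i,\quad u_0=0
\end{align}
Hence any $g\in V_i$ can be added to $y$ by $O(\mu_i^{-n})$ moves that leave $z$ fixed. Since the basis functions are nonnegative and sum to one on $[0,1]^n$, every tail of these moves has output of modulus at most $\|g\|_\infty$ there.

For each $i<J$ and each $t\in\delta_i\IZ\cap(0,1]$, we add $f_i(t,\cdot)-f_i(t-\delta_i,\cdot)$ in the block $\cB_{t/\tau}$. Empty blocks receive a move with $\xi=0$. Consider a tail that begins in $\cB_k$, and let $t_0$ be the first multiple of $\delta_i$ with $t_0\geq k\tau$. The update of level $i$ at $t_0$ contributes $O(\mu_i\delta_i)$, however much of it is executed. The later updates of level $i$ sum to $-f_i(t_0,z)=-f_i(k\tau,z)+O(\mu_i\delta_i)$. Summing over $i$ and using \eqref{eq:scales} and \eqref{eq:levels} gives \eqref{eq:accurate}. The number of moves is at most a constant times
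\[
\tau^{-1}+\sum_{i<J}\delta_i^{-1}\mu_i^{-n}\lesssim h^{-2}J^3+h^{-d}\sum_{i<J}(i+1)^32^{-i(d-2)}\qedhere
\]
\end{proof}

\subsection{Gathering Points on Lattices}
From here through Section~\ref{sec:error} we assume $d\geq5$. For $0\leq j\leq j_J$, a \emph{dyadic interval of generation $j$} is an interval $\Delta=[t,t+\delta]\subseteq[0,1]$ with $\delta=2^{-j}h$ and $t\in\delta\IZ$. We use the two lattices
\begin{align}
E_\delta=\delta\IZ\cap[0,1],\qquad G_\delta=(\delta\IZ+\tau/2)\cap[0,1]
\end{align}
and write $G_\delta^\eta$ for the open $\eta$-neighborhood of $G_\delta$. We would like every coordinate of $z$ to be moved to a nearby point of $E_\delta$ during each interval of length $\delta$. Continuity forces exceptions, but these can be confined to $G_\delta^\eta$, simultaneously for all $\delta$.

\begin{lem}[Transport]\label{lem:transport}
To each dyadic interval $\Delta$, of generation $j$ and length $\delta$, one can assign a nondecreasing map $\Theta_\Delta:E_\delta\to E_\delta$ that fixes $0$ and $1$ and satisfies $0\leq\Theta_\Delta(e)-e\leq j\delta$, so that the following holds. For every $0<\eta<\tau/4$ there are programs $\cT_1,\dots,\cT_{1/\tau}$, each with $O(1/\tau)$ moves that do not change $y$, such that $\cT_k$ applies a nondecreasing map $\gamma_k:\IR\to[0,1]$ to every coordinate of $z$. If $\gamma_\Delta$ denotes the result of applying in order the $\gamma_k$ with $[(k-1)\tau,k\tau]\subseteq\Delta$, then
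\begin{enumerate}
\item[(i)] $\gamma_\Delta=\Theta_\Delta$ on $E_\delta$, and $\gamma_\Delta(\IR\setminus G_\delta^\eta)\subseteq E_\delta$;
\item[(ii)] $|\gamma_\Delta(u)-u|\leq(j+1)\delta$ for $u\in[-\tau,1+\tau]$;
\item[(iii)] every tail of $\cT_k$ maps $[0,1]^n$ into itself and moves its points by $O((j_J+1)\tau)$.
\end{enumerate}
\end{lem}
The proof is in Appendix~\ref{app:upper}. It will matter that the maps $\Theta_\Delta$ do not depend on $\eta$.

\subsection{Computing near Lattice Points}
Let $S\subset[0,1]$ be finite. We think of a point $z=e+\kappa r$, with $e\in S^n$ and $\kappa$ very small, as a fixed label $e$ together with $n$ registers $r_1,\dots,r_n$.

\begin{definition}[Routines]
An \emph{instruction} of cost $p$ is an update
\begin{align}\label{eq:instruction}
r_a\leftarrow r_a+U(e_b,r_c),\qquad a\neq c
\end{align}
where, for each value of $e_b\in S$, the function $U(e_b,\cdot)$ is continuous and piecewise linear with at most $p$ pieces. A \emph{routine} is a nonempty finite sequence of instructions, and its cost is the sum of their costs.
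\end{definition}
An instruction is undone by replacing $U$ with $-U$. The next two lemmas, proved in Appendix~\ref{app:upper}, show that routines can evaluate a multilinear interpolant cheaply and that programs can simulate routines.

\begin{lem}[Reversible Bit Extraction]\label{lem:bits}
Let $n\geq4$ and $\alpha:S\to[0,1]$. Let $g$ be continuous and piecewise multilinear on the grid of mesh size $1/M$ in $[0,1]^n$. Suppose that its nodal values are integer multiples of some $\epsilon>0$ and have modulus less than $2^B\epsilon$, where $B\geq1$ is an integer. There is a routine of cost $O(BM^{(n-1)/2})$ that, for every $e\in S^n$, maps
\begin{align}
(r_1,0,\dots,0)\mapsto\bigl(r_1+g(\alpha(e_1),\dots,\alpha(e_n)),0,\dots,0\bigr)
\end{align}
\end{lem}

\begin{lem}[Lookup]\label{lem:lookup}
Suppose that a routine of cost $\Lambda$, started from $r=0$, ends with $r_1=g(e)$ for every $e\in S^n$. For each $\zeta>0$ there are $\eta>0$ and a program with $O(|S|\Lambda)$ moves such that
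\begin{enumerate}
\item[(i)] the complete program returns every $z\in\IR^n$ to its initial position;
\item[(ii)] its output at $z$ is within $\zeta$ of $g(e)$ whenever $e\in S^n$ and $|z-e|_\infty\leq\eta$;
\item[(iii)] every tail moves every $z\in\IR^n$ by at most $\zeta$ and has output of modulus at most $\max|g|$.
\end{enumerate}
\end{lem}
We call this program a \emph{lookup} of $g$.

\subsection{Error Estimate}\label{sec:error}
\paragraph{Construction.} Fix $i<J$, and write $\delta=\delta_i$ and $S_i=E_\delta\cup G_\delta$. Let $\tilde f_i(t,\cdot)\in V_i$ be obtained by rounding the nodal values of $f_i(t,\cdot)$ to the nearest multiples of $\varepsilon_i$. Then $|\tilde f_i-f_i|\leq\varepsilon_i$ and $\tilde f_i(1,\cdot)=0$. By \eqref{eq:scales} and \eqref{eq:levels},
\begin{align}\label{eq:slow}
|\tilde f_i(t,z)-\tilde f_i(t',z')|\lesssim\varepsilon_i\qquad\text{if }|t-t'|+|z-z'|\lesssim(j_i+1)\delta
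\end{align}

Let $\Delta=[t,t']$ be a dyadic interval of length $\delta$. For a coordinate in $E_\delta$, its position at time $t$ determines its position at time $t'$. For a coordinate that stays near $G_\delta$ it is the other way around: the later lattice point determines the earlier one. We therefore split the update of $y$ into one part before the transport and one part after it. Define $\alpha_\Delta,\beta_\Delta:S_i\to S_i$ by
\begin{align}
\alpha_\Delta(e)=\begin{cases}\Theta_\Delta(e)&e\in E_\delta\\e&e\in G_\delta\end{cases}
\qquad
\beta_\Delta(e)=\begin{cases}e&e\in E_\delta\\e^*+\tau/2&e\in G_\delta\end{cases}
\end{align}
where $e^*\in E_\delta\setminus\{1\}$ is the unique point with $\Theta_\Delta(e^*)<e<\Theta_\Delta(e^*+\delta)$. Both maps move points by at most $(j_i+1)\delta$. We let them act coordinatewise on $S_i^n$ and set
\begin{align}
\boxed{
g_\Delta^-(e)=\tilde f_i(t,\alpha_\Delta(e))-\tilde f_i(t,e),\qquad
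g_\Delta^+(e)=\tilde f_i(t',e)-\tilde f_i(t,\beta_\Delta(e))}
\end{align}
By \eqref{eq:slow}, $|g_\Delta^\pm|\lesssim\varepsilon_i$. The nodal values of $\tilde f_i/\varepsilon_i$ are integers of size $O(4^i(i+1)^2)$. Two applications of Lemma~\ref{lem:bits} thus compute each of $g_\Delta^\pm$ at cost $O((i+1)\mu_i^{-(n-1)/2})$. Lemma~\ref{lem:lookup} with $\zeta=\tau^2$ turns these routines into lookups with
\begin{align}\label{eq:lookupcost}
O\bigl(\delta_i^{-1}(i+1)\mu_i^{-(d-2)/2}\bigr)
\end{align}
moves each.

Having done this for all $i$ and $\Delta$, we choose one $\eta<\tau/4$ that is valid for all these finitely many lookups, and take the corresponding programs $\cT_k$. The block $\cB_k$ consists of
\begin{enumerate}
\item the lookups of $g_\Delta^-$ for the intervals, of all levels, that start at $(k-1)\tau$;
\item the transport $\cT_k$;
\item the lookups of $g_\Delta^+$ for the intervals, of all levels, that end at $k\tau$.
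\end{enumerate}

\begin{prop}[Accuracy]\label{prop:accuracy}
This program is accurate.
\end{prop}
\begin{proof}
Run a tail that begins in $\cB_k$ from $z\in[0,1]^n$. At most one lookup or transport is executed incompletely. By Lemma~\ref{lem:transport}(ii), (iii) and Lemma~\ref{lem:lookup}(i), (iii), the position at the end of $\cB_k$ lies in $[-\tau,1+\tau]^n$ and within $O((j_J+1)\tau)$ of $z$. After that, only complete transports have a net effect on the position.

Fix a level $i$ and write $\delta=\delta_i$. Let $t_0<\dots<t_P=1$ be the multiples of $\delta$ in $[k\tau,1]$. Let $z^p$ be the position after the block that ends at $t_p$, and let $e^p\in S_i^n$ be a nearest point to $z^p$, so that $|e^p-z^p|_\infty\leq\delta$. The interval $[k\tau,t_0]$ is either a point or a union of dyadic intervals of distinct generations larger than $j_i$. Hence
\begin{align}\label{eq:start}
|z^0-z|\lesssim\sum_{j\geq j_i}(j+1)2^{-j}h\lesssim(j_i+1)\delta
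\end{align}
For $\Delta=[t_p,t_{p+1}]$ we have $z^{p+1}=\gamma_\Delta(z^p)$ coordinatewise. The lookup of $g_\Delta^-$ is run at $z^p$, and that of $g_\Delta^+$ at $z^{p+1}$. Let $o_p$ be the sum of their outputs, and put
\begin{align}
o_p^*=\tilde f_i(t_{p+1},e^{p+1})-\tilde f_i(t_p,e^p)
\end{align}
Both numbers are always $O(\varepsilon_i)$, by Lemma~\ref{lem:lookup}(iii), Lemma~\ref{lem:transport}(ii) and \eqref{eq:slow}.

Call step $p$ \emph{regular} for the coordinate $a$ if either $z_a^p\in E_\delta$, or both $z_a^p$ and $z_a^{p+1}$ lie in $G_\delta^\eta$. If $p^*$ is the first index with $z_a^{p^*}\notin G_\delta^\eta$, then $z_a^p\in E_\delta$ for all $p>p^*$ by Lemma~\ref{lem:transport}(i). Only the steps $p^*-1$ and $p^*$ can therefore be irregular for this coordinate, and if there is no such index, none is. So all but at most $2n$ steps are regular for every coordinate.

Consider such a step. Then $z^p$ and $z^{p+1}$ are within $\eta$ of $e^p$ and $e^{p+1}$ in the maximum norm, and we claim that
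\begin{align}\label{eq:match}
\alpha_\Delta(e^p)=\beta_\Delta(e^{p+1})
\end{align}
If $z_a^p\in E_\delta$, the $a$th coordinate of each side is $\Theta_\Delta(z_a^p)$. Otherwise $e_a^p=e^*+\tau/2$ for some $e^*\in E_\delta$, and $e^*<z_a^p<e^*+\delta$. Monotonicity gives $\Theta_\Delta(e^*)\leq z_a^{p+1}\leq\Theta_\Delta(e^*+\delta)$. The point $e_a^{p+1}\in G_\delta$ is within $\eta$ of $z_a^{p+1}$ and at distance $\tau/2$ from $E_\delta$, so it satisfies the same inequalities strictly. Thus $\beta_\Delta(e_a^{p+1})=e_a^p=\alpha_\Delta(e_a^p)$, which proves \eqref{eq:match}. It follows that $g_\Delta^-(e^p)+g_\Delta^+(e^{p+1})=o_p^*$, and so $|o_p-o_p^*|\leq2\tau^2$.

The only other lookups of level $i$ that the tail can meet are the two for the interval ending at $t_0$, and they contribute $O(\varepsilon_i)$. Since $P\tau^2\leq\tau\leq\varepsilon_i$, the total output of level $i$ is
\begin{align}
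\sum_{p<P}o_p^*+O(\varepsilon_i)=-\tilde f_i(t_0,e^0)+O(\varepsilon_i)=-f_i(k\tau,z)+O(\varepsilon_i)
\end{align}
where the last step uses \eqref{eq:start} and \eqref{eq:slow}. Summing over $i$ gives \eqref{eq:accurate}.
\end{proof}

\subsection{Counting the Layers}
\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Recall that $h^{-2}\lesssim\rho$ and $J\lesssim\log\rho$. For $d=1$ we apply Lemma~\ref{lem:layers}(a) to the projections
\begin{align}
(s,y)\mapsto(s,y)+\sigma(kh-s)\Bigl(1,\frac{f(kh)-f(kh-h)}{h}\Bigr),\qquad k=1,\dots,1/h
\end{align}
Since $f(1)=0$, the resulting $\hat f$ is the piecewise linear interpolant of $f$, whose error is $O(h^2)$. For $2\leq d\leq4$ we combine Proposition~\ref{prop:direct} with Lemma~\ref{lem:sweep}.

For $d\geq5$ we use Proposition~\ref{prop:accuracy}. The transports have $O(\tau^{-2})$ moves in total, and level $i$ has $2/\delta_i$ lookups of length \eqref{eq:lookupcost}. Lemma~\ref{lem:sweep} gives
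\begin{align}
N\lesssim\tau^{-2}+\sum_{i<J}\delta_i^{-2}(i+1)\mu_i^{-(d-2)/2}
\lesssim h^{-4}J^6+h^{-(d+2)/2}\sum_{i<J}(i+1)^72^{-i(d-6)/2}
\end{align}
This is $O(h^{-4}J^8)$ for $d=5,6$ and $O(h^{-(d+2)/2})$ for $d\geq7$.
\end{proof}

\section{Level Sets and the Lower Bound}\label{sec:lower}
\paragraph{A Family of Saddles.} Let $d\geq4$ and
\begin{align}
q(x)=x_1^2+x_2^2-x_3^2-\dots-x_d^2
\end{align}
Fix a smooth function $\psi$, supported in $(-2,2)^d$, with $|\psi|\leq2d$, $\psi(0)=2d$, and $\psi=-2d$ on the boundary of $[-1,1]^d$. Let $\nu$ range over the $M^d$ points of $\{0,4,\dots,4(M-1)\}^d$. For each choice of signs $\omega_\nu\in\{-1,1\}$ put
\begin{align}
\boxed{\phi_\omega(x)=q(x)+\sum_\nu\omega_\nu\psi(x-\nu)}
\end{align}
The second derivatives of $\phi_\omega$ are bounded by a constant $D_0=D_0(d)$. Rescaling $x$ and $y$ preserves $\rho$, so we may assume $\varepsilon=1$, $D=D_0$ and $R=\sqrt{\rho/D_0}$. We take $M=\lfloor R/(4\sqrt d)\rfloor$, which is of order $\rho^{1/2}$.

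Let $w_\nu(x,y)=y-q(\nu)-\nabla q(\nu)\cdot(x-\nu)$ be the height over the tangent plane of the saddle at $p_\nu=(\nu,q(\nu))$. Define the \emph{cell}
\begin{align}
K_\nu=\{(x,y):|x-\nu|_\infty\leq1,\ |w_\nu(x,y)|\leq4d\}\subset\BR\times\IR
\end{align}
It is given by $2d+2$ affine inequalities $g\leq0$, and we call these $g$ its \emph{facet functions}.

\begin{lem}[Reading a Bit]\label{lem:read}
Suppose that $F$ approximates $\Gamma_{\phi_\omega}$ weakly with tolerance $1$. Then $F(p_\nu)\neq0$. If a path in $K_\nu$ from $p_\nu$ to a point $p\in\partial K_\nu$ avoids $\Gamma$, then $\sgn w_\nu(p)=-\omega_\nu$.
\end{lem}
\begin{proof}
On $K_\nu$ we have $y-\phi_\omega(x)=w_\nu-q(u)-\omega_\nu\psi(u)$, where $u=x-\nu$ and $|q(u)|\leq d$. Let $\omega_\nu=1$. This expression equals $-2d$ at $p_\nu$, so $p_\nu$ is below the band. It is at least $d$ at every boundary point with $w_\nu\geq0$, since there either $\psi(u)=-2d$ or $w_\nu=4d$. Such points are above the band and cannot be reached. The case $\omega_\nu=-1$ is symmetric.
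\end{proof}

\paragraph{Caps and Rims.} Let $F$ be as in Lemma~\ref{lem:read} and have depth $N$. Perturb its matrices to make them invertible, and apply Lemma~\ref{lem:layers}(b). Append one more projection whose direction is annihilated by the linear part of the final affine function, and whose function $\ell$ is positive on all cells. This does not change the function computed. After a further small perturbation we have
\begin{align}\label{eq:perturbed}
\tilde F=\tilde L\circ\pi_m\circ\dots\circ\pi_1,\qquad\pi_k(p)=p-\sigma(\ell_k(p))v_k,\qquad m=(d+1)N+1
\end{align}
where $\nabla\ell_k\cdot v_k=1$, no two of the $\nabla\ell_k$ are parallel, and on all cells
\begin{align}\label{eq:close}
\ell_m>0,\qquad|\tilde F-F|<\tfrac12\min_\nu|F(p_\nu)|
\end{align}
We define the \emph{cap} and the \emph{rim} of $\pi_k$ by
\begin{align}
C_k=\Bigl\{\ell_k\geq0,\ \max_{j<k}\ell_j\leq0\Bigr\},\qquad
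\cR_k=\Bigl\{\ell_k=0,\ \max_{j<k}\ell_j=0\Bigr\}
\end{align}
with $\max\emptyset=-\infty$. The first $k-1$ projections fix $C_k$ pointwise. Hence $\tilde F$ is constant on every segment in $C_k$ parallel to $v_k$.

\begin{lem}[Rims Meet Few Cells]\label{lem:rims}
Each rim meets at most $C_0M^{d-2}$ cells, where $C_0$ depends only on $d$.
\end{lem}
This is where the saddle is needed. A rim lies in the relative boundary of a convex subset of a hyperplane, and such a set cannot follow a surface that has two directions of positive and two of negative curvature. The proof is in Appendix~\ref{app:lower}.

\paragraph{Chains.} An \emph{itinerary} for $K_\nu$ consists of indices $m\geq k_0>\dots>k_s\geq1$ and a facet function $g_s$ of $K_\nu$. Put $g_i=\ell_{k_{i+1}}$ for $i<s$, and
\begin{align}\label{eq:chain}
p_0=p_\nu,\qquad p_{i+1}=p_i-\frac{g_i(p_i)}{\nabla g_i\cdot v_{k_i}}\,v_{k_i}
\end{align}
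We call the itinerary a \emph{chain} if $\nabla g_i\cdot v_{k_i}>0$ and $p_i,p_{i+1}\in C_{k_i}\cap K_\nu$ for all $0\leq i\leq s$.

\begin{lem}[Existence of Chains]\label{lem:chains}
Every cell has a chain, and every chain of $K_\nu$ satisfies $\sgn w_\nu(p_{s+1})=-\omega_\nu$.
\end{lem}
\begin{proof}
Let $k_0$ be the first index with $\ell_{k_0}(p_\nu)\geq0$. Given $p_i\in C_{k_i}\cap K_\nu$, follow the ray from $p_i$ in the direction $v_{k_i}$ to its last point $p_{i+1}$ in this compact polyhedron. Since $\ell_{k_i}$ increases along the ray, there is a facet function or an $\ell_j$ with $j<k_i$ that vanishes at $p_{i+1}$ and increases strictly along the ray. In the first case we stop. In the second case $p_{i+1}\in C_j$, and we continue with $k_{i+1}=j$. The indices decrease, so the process ends with a chain.

For any chain, $\tilde F$ is constant on the polygonal path through $p_0,\dots,p_{s+1}$. By \eqref{eq:close}, $F$ has no zero on this path. The path ends on $\partial K_\nu$, so Lemma~\ref{lem:read} applies.
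\end{proof}

There are exponentially many itineraries in $m$. The next lemma shows that, once the first and last indices are known, a chain only has a choice at the indices whose rims meet the cell.

\begin{lem}[Forced Indices]\label{lem:forced}
Consider a chain of $K=K_\nu$ and an index $k$ with $k_s<k<k_0$ and $\cR_k\cap K=\emptyset$. Then $k$ occurs in the chain if and only if both
\begin{enumerate}
\item[(a)] $K\cap C_k\cap\{\ell_k=0\}$ is nonempty, and
\item[(b)] $\ell_k>0$ on $K\cap\{\ell_{k_s}\geq0\}$.
\end{enumerate}
\end{lem}
\begin{proof}
If $k=k_i$, then $i\geq1$ and $p_i$ belongs to the set in (a). We may therefore assume (a). On the convex set $K\cap\{\ell_k=0\}$, the function $\max_{j<k}\ell_j$ has no zero and is somewhere nonpositive, so it is negative throughout. Thus $\ell_k$ has no zero on $U=K\cap\{\max_{j<k}\ell_j\geq0\}$.

Let $i\geq1$ be the first index with $k_i<k$. The path from $p_i$ to $p_{s+1}$ lies in $U$. So does the convex set $K\cap\{\ell_{k_s}\geq0\}$, which contains $p_{s+1}$. Hence $\ell_k$ has the same nonzero sign on this set as at $p_i$. Finally, $p_i\in C_{k_{i-1}}$, so $\ell_k(p_i)\geq0$ if $k=k_{i-1}$, and $\ell_k(p_i)\leq0$ if $k<k_{i-1}$. Therefore (b) holds exactly when $k$ occurs.
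\end{proof}

\paragraph{Counting.} We use two standard facts, in which signs take values in $\{-1,0,1\}$.
\begin{itemize}
\item[(F1)] A list of $P\geq1$ real polynomials of degree at most $k\geq1$ in $W$ variables takes at most $(8\mathrm{e}kP)^W$ sign vectors. This is a weak form of Warren's bound \cite{Warren}, as extended to zero signs in \cite{GJ}.
\item[(F2)] For a real matrix $A$ of full column rank, the signs of the maximal minors determine the set of sign vectors of $A\xi$, as $\xi$ ranges over all real vectors. In other words, the chirotope of a vector configuration determines its covectors \cite[Chapter~3]{OM}.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose that every $\Gamma_{\phi_\omega}$ is weakly approximated by a network of depth at most $N$. By adding identity layers we may assume that all depths equal $N$. For each $\omega$ fix a representation \eqref{eq:perturbed}, and let $\theta_\omega\in\IR^W$, $W=(2d+3)m$, list the coefficients of all $\ell_k$ and $v_k$. We show that $m\gtrsim M^{(d+2)/2}$, and may assume $m\leq M^{(d+2)/2}$.

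Consider the list of affine functions formed by $\ell_1,\dots,\ell_m$, the facet functions of all cells, and the constant $1$. The \emph{type} of $\omega$ is the set of sign vectors that this list takes on $\IR^{d+1}$. The coefficient matrix of the list has rank $d+2$. By (F2) in homogeneous coordinates, the type is determined by the signs of $M^{O(1)}$ polynomials in $\theta_\omega$ of degree at most $d+2$. By (F1), there are $2^{O(m\log M)}$ types.

Fix a type. It determines which rims meet which cells, and whether conditions (a) and (b) of Lemma~\ref{lem:forced} hold for given $\nu$, $k$ and $k_s$. Call a cell \emph{good} if it meets at most
\begin{align}
r=2C_0m/M^2
\end{align}
rims. By Lemma~\ref{lem:rims}, at least half of the cells are good. By Lemma~\ref{lem:forced}, a chain is determined by the type, its first and last indices, its facet function, and the set of its indices whose rims meet the cell. Each good cell therefore has a list of at most $(2d+2)m^22^r$ itineraries, depending only on the type, that contains all its chains.

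Fix an itinerary in such a list, and treat the parameters $\theta$ as variables. By induction in \eqref{eq:chain}, $p_i=X_i(\theta)/Y_i(\theta)$, where $Y_i=\prod_{j<i}\nabla g_j\cdot v_{k_j}$ and the components of $X_i$ are polynomials of degree at most $2i$. Consider the polynomials $\nabla g_i\cdot v_{k_i}$ and $Y_i\,g(p_i)$, where $g$ runs over $\ell_1,\dots,\ell_m$, the facet functions of $K_\nu$, and $w_\nu$. There are $O(m^2)$ of them, of degree at most $2m+1$. Their signs at $\theta_\omega$ decide whether the itinerary is a chain. If it is, they also give $\omega_\nu$, by Lemma~\ref{lem:chains}.

Every cell has a chain. So within one type, the values $\omega_\nu$ on all good cells are determined by the signs of $O(M^dm^42^r)$ fixed polynomials of degree at most $2m+1$. By (F1) this leaves $2^{O(m(r+\log M))}$ possibilities. There are at most $2^{M^d/2}$ possibilities on the other cells. Summing over the types gives
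\begin{align}
2^{M^d}\leq2^{O(m(r+\log M))}\,2^{M^d/2},\qquad\text{that is,}\qquad
\boxed{M^d\lesssim\frac{m^2}{M^2}+m\log M}
\end{align}
Since $m\log M\leq M^{(d+2)/2}\log M=o(M^d)$, we get $m\gtrsim M^{(d+2)/2}$ for large $M$. Hence $N\gtrsim\rho^{(d+2)/4}$.
\end{proof}

\section{Conclusions}\label{sec:conclusions}
For $d\geq7$, the worst-case depth needed to approximate a $C^2$ graph in $\IR^{d+1}$ by the zero contour of a ReLU network of width $d+1$ is of order $(DR^2/\varepsilon)^{(d+2)/4}$. Such networks can use bit extraction although they have no spare neuron, and they need fewer layers than a uniform mesh of the same accuracy has nodes. They still fall short of wider networks by a factor $\varepsilon^{-1/2}$, because the rim of each projection meets only a fraction $O(\varepsilon)$ of the cells along a saddle.

The results concern capacity. As usual with bit extraction, the construction for $d\geq5$ uses weights of very large magnitude and precision, and we make no claim that training finds them. Proposition~\ref{prop:direct} gives depth $O(\rho^{d/2})$ for all $d\geq3$ without bit extraction. Unlike \cite{VLL}, we have not tracked how the constants depend on $d$. The optimal exponent for $2\leq d\leq5$ and the need for a logarithm when $d=6$ remain open. Our bounds place the exponent in $[3/2,2]$ for $d=4$ and in $[7/4,2]$ for $d=5$.

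\appendix
\section{Proofs}\label{app}
\subsection{Proofs of Section~\ref{sec:structure}}\label{app:structure}
\begin{proof}[Proof of Lemma~\ref{lem:layers} (Networks and Projections)]
(a) The projections are continuous and piecewise linear and commute with translations in $y$, which gives the form $y-\hat f(x)$. Take $c>\max_{[0,1]^d}|\hat f|$. Two layers copy the nonnegative vector $x$ and compute, up to an affine map,
\[
\bar y=c-\sigma(2c-\sigma(y+c))=\max(-c,\min(y,c))
\]
The points $(x,\bar y)$ form a bounded set, and so does their image under $\pi_{k-1}\circ\dots\circ\pi_1$. Choose an affine bijection $\Phi_k$ whose first coordinate is $-\ell_k$, and whose other $d$ coordinates are constant along $v_k$ and positive on this image. Since $-\ell_k\circ\pi_k=\sigma(-\ell_k)$, we have $\pi_k=\Phi_k^{-1}\circ\ReLU\circ\,\Phi_k$ there. Merging adjacent affine maps gives a network of depth $m+2$ that computes $\hat f(x)-\bar y$. This has the sign of $\hat f(x)-y$.

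(b) Let $\Phi_k$ be the composition of the first $k$ maps $p\mapsto A_jp+b_j$. Then $F$ is obtained by applying $\Phi_k^{-1}\circ\ReLU\circ\,\Phi_k$ for $k=1,\dots,N$, and then $L\circ\Phi_N$. The map $\ReLU$ is a composition of $d+1$ projections, one for each coordinate, and an affine conjugate of a projection is a projection.
\end{proof}

\subsection{Proofs of Section~\ref{sec:upper}}\label{app:upper}
\begin{proof}[Proof of Lemma~\ref{lem:transport} (Transport)]
\emph{The lattice maps.} Let $\lceil\cdot\rceil_\delta$ denote rounding up to $\delta\IZ$. In generation $0$ let $\Theta_\Delta$ be the identity. Suppose that $\Delta$ has generation $j$ and length $\delta$, with first half $\Delta'$ and second half $\Delta''$. On $E_{\delta/2}$ put $\Psi(e)=\Theta_\Delta(\lceil e\rceil_\delta)$. Then $0\leq\Psi(e)-e\leq2b$, where $b=(j+1)\delta/2$. Define
\[
\Theta_{\Delta'}(e)=\max(e,\Psi(e)-b),\qquad\Theta_{\Delta''}(e)=\min(\Psi(e),e+b)
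\]
These are nondecreasing maps of $E_{\delta/2}$ into itself that fix $0$ and $1$ and have displacements in $[0,b]$. We check that $\Theta_{\Delta''}\circ\Theta_{\Delta'}=\Psi$. This is immediate if $\Psi(e)-e\leq b$. Otherwise $e'=\Psi(e)-b>e$, so $\Psi(e')\geq\Psi(e)=e'+b$, and $\Theta_{\Delta''}(e')=\Psi(e)$.

By induction from the finest generation, applying in order the maps of all the intervals of length $\tau$ in $\Delta$ gives
\begin{align}\label{eq:composite}
e\mapsto\Theta_\Delta(\lceil e\rceil_\delta),\qquad e\in E_\tau
\end{align}

\emph{The moves.} For $a<b<c$ and $b'\in[a,c]$, consider the map of one coordinate that is the identity outside $(a,c)$, sends $b$ to $b'$, and is affine on $[a,b]$ and on $[b,c]$. It adds a multiple of a hat function, so it is a move. We call it a \emph{shift on $[a,c]$}. A shift is nondecreasing and maps $[a,c]$ into itself, also when it is executed only in part.

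Let $\Theta$ be the lattice map of $[(k-1)\tau,k\tau]$. The program $\cT_k$ does the following to each coordinate $u$ in turn.
\begin{enumerate}
\item It clamps $u$ to $[0,1]$ by the moves $u\mapsto u+\sigma(-u)$ and $u\mapsto u-\sigma(u-1)$.
\item On each interval $[e,e+\tau]$ with $e\in E_\tau\setminus\{1\}$ it applies two shifts. The first sends $e+\tau/2-\eta$ to $e$, and the second sends the image of $e+\tau/2+\eta$ to $e+\tau$.
\item For the points $e\in E_\tau$ with $\Theta(e)>e$, in decreasing order, it applies the shift on $[e-\tau,\Theta(e)]$ that sends $e$ to $\Theta(e)$.
\end{enumerate}
There are $O(1/\tau)$ moves. Steps 1 and 2 fix $E_\tau$. In step 3, the shifts belonging to points larger than $e$ fix $e$, and those belonging to smaller points fix $\Theta(e)$. Thus $\gamma_k=\Theta$ on $E_\tau$, and $\gamma_\Delta$ is given by \eqref{eq:composite} on $E_\tau$.

\emph{The three properties.} If $u\notin G_\delta^\eta$, then after clamping it lies in $[e-\delta+\tau/2+\eta,\ e+\tau/2-\eta]$ for some $e\in E_\delta$. Step 2 sends it into $[\max(0,e-\delta+\tau),e]$. By \eqref{eq:composite}, both endpoints of this interval end up at $\Theta_\Delta(e)$, and by monotonicity so does $u$. This proves (i).

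If $u\in[e,e+\delta]$ with $e\in E_\delta\setminus\{1\}$, then $e\leq\gamma_\Delta(u)\leq\Theta_\Delta(e+\delta)\leq e+(j+1)\delta$. A point outside $[0,1]$ is sent to the nearest endpoint. This proves (ii).

For (iii), step 1 fixes $[0,1]$, all shifts preserve it, and step 2 moves a point by at most $\tau$. Suppose that the first executed shift in step 3 that changes $u$ belongs to $e$. Then $u>e-\tau$. That shift and all later ones never decrease a point, and they preserve $(-\infty,\Theta(e)]$. So step 3 moves $u$ by at most $(j_J+1)\tau$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bits} (Reversible Bit Extraction)]
The value $g(\alpha(e_1),\dots,\alpha(e_n))$ is a sum of $2^n$ nodal values, each multiplied by $n$ weights in $[0,1]$. The $b$th weight and the $b$th index of the node depend only on $e_b$. Write each weight $w$ as $(1+w)+(-1)$, and expand the positive and negative parts of the nodal values of $g/\epsilon$ in binary. This expresses the value as a sum of $O(B)$ terms
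\begin{align}\label{eq:term}
\omega\bigl(\nu_1(e_1),\dots,\nu_n(e_n)\bigr)\prod_{b=1}^nw_b(e_b)
\end{align}
with $\omega:\{0,\dots,M\}^n\to\{0,1\}$, $\nu_b:S\to\{0,\dots,M\}$ and $w_b:S\to\IR\setminus\{0\}$. Constant factors are absorbed in $w_1$. It suffices to add one such term to $r_1$ at cost $O(M^{(n-1)/2})$.

Let $K=\lceil\sqrt{M+1}\,\rceil$ and $P=K^{n-1}$. For $b\geq2$ write $\nu_b=Kp_b+p_b'$ with $0\leq p_b,p_b'<K$, and put
\[
p=\sum_{b=2}^np_bK^{b-2},\qquad p'=\sum_{b=2}^np_b'K^{b-2}
\]
These integers lie in $[0,P)$ and together determine $\nu_2,\dots,\nu_n$. Each is a sum of functions of single coordinates $e_b$, so any multiple of it can be added to a register at cost $O(1)$. For given $\nu_1$ and $p$, let $\omega_m$ be the entry of the table $\omega$ with $p'=m$, or zero if there is none. Define the word $W(\nu_1,p)=\sum_{m<P}\omega_m2^m$.

We use the registers $X=r_2$, $Y=r_3$ and $Z=r_4$, which start at zero. Below, $\mathbf 1[\cdot]$ stands for a continuous function with at most five linear pieces that agrees with the indicator at the integers.
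\begin{enumerate}
\item Set $Y\leftarrow Y+p$, then $X\leftarrow X+W(\nu_1(e_1),Y)$, then $Y\leftarrow Y-p$. Here $W$ is interpolated linearly in its second argument, so the cost is $O(P)$.
\item For $m=P-1,\dots,0$, execute in order
\begin{align*}
X&\leftarrow X+2^Pp'\\
Z&\leftarrow Z+\mathbf 1[\,2^Pm+2^m\leq X<2^P(m+1)\,]\\
X&\leftarrow X-2^Pp'\\
Y&\leftarrow Y+2^{P-1-m}\,\mathbf 1[X\geq2^m]\\
X&\leftarrow X-2^m\,\mathbf 1[Y\geq2^{P-1-m}]
\end{align*}
At the start of round $m$ we have
\[
X=\sum_{l\leq m}\omega_l2^l<2^P,\qquad Y=\sum_{l>m}\omega_l2^{P-1-l}<2^{P-1-m}
\]
Indeed, if this holds, both of the last two indicators equal $\omega_m$, so it holds in the next round. The first indicator equals $\omega_m$ if $p'=m$, and zero otherwise. At the end, $Z=\omega_{p'}$ is the bit in \eqref{eq:term}.
\item Undo, in reverse order, all the instructions so far that changed $X$ or $Y$. None of them reads $Z$, so this restores $X=Y=0$.
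\item For $b=1,\dots,n$, set $X\leftarrow X+w_bZ$, then $Z\leftarrow Z+(1-1/w_b)X$, then $X\leftarrow X-Z$. This multiplies $Z$ by $w_b(e_b)$ and leaves $X=0$.
\item Set $r_1\leftarrow r_1+Z$, and undo steps 1--4, which do not involve $r_1$.
\end{enumerate}
The total cost is $O(P)=O(M^{(n-1)/2})$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lookup} (Lookup)]
We first reduce to instructions \eqref{eq:instruction} with $b=c$. If $b\neq c$, the three instructions
\[
r_b\leftarrow r_b+r_c,\qquad r_c\leftarrow r_c-r_b,\qquad r_b\leftarrow r_b+r_c
\]
have this special form and perform the rotation $(r_b,r_c)\mapsto(r_c,-r_b)$. After the rotation, apply $r_a\leftarrow r_a+U(e_b,r_b)$ if $a\neq b$, or $r_c\leftarrow r_c-U(e_b,r_b)$ if $a=b$, and then undo the rotation. This reproduces the instruction and adds $6$ to its cost.

Let $A\geq1$ bound all register values in the finitely many runs from $r=0$. Take $\kappa>0$ so small that the intervals $e+\kappa[-A,A]$, $e\in S$, are disjoint and lie in $(-1,2)$. For each instruction define
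\[
\tilde U(e+\kappa t)=U(e,t),\qquad e\in S,\ |t|\leq A
\]
and extend $\tilde U$ by zero outside $(-1,2)$ and by linear interpolation elsewhere. Then $\max|\tilde U|$ does not depend on $\kappa$. If the instruction has cost $p$, then $\tilde U$ is a combination of $O(|S|p)$ hat functions, with its nodal values as coefficients. The hat functions are nonnegative and have sum at most one. Since $a\neq b$, the shear
\[
z_a\leftarrow z_a+\kappa\tilde U(z_b)
\]
is therefore a program with $O(|S|p)$ moves, and each of its tails moves $z$ by at most $\kappa\max|\tilde U|$. The same holds for the inverse shear.

The lookup has three parts. First come the shears of all instructions. Next comes $y\leftarrow y+\tilde U_0(z_1)$, written in the same way as $O(|S|)$ moves, where $U_0(e,t)$ is $t$ clamped to $[-\max|g|,\max|g|]$. Last come the inverse shears in reverse order.

Property (i) is immediate. Only the middle part changes $y$, and $|\tilde U_0|\leq\max|g|$, so (iii) holds once $\kappa$ is small enough. Starting from $z=e\in S^n$, the shears reproduce the routine exactly under the correspondence $z=e+\kappa r$, so the output at $e$ is $g(e)$. The output is continuous in $z$, which gives (ii).
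\end{proof}

\subsection{Proofs of Section~\ref{sec:lower}}\label{app:lower}
\begin{proof}[Proof of Lemma~\ref{lem:rims} (Rims Meet Few Cells)]
Let $\mathcal X$ contain one point of $\cR_k$ from each cell that $\cR_k$ meets. The points $(x,y)\in\mathcal X$ satisfy $|y-q(x)|\leq5d$. Their $x$-components lie in $[-1,4M]^d$ and are at least $2$ apart.

For $p=(x,y)\in\mathcal X$, describe other points $p'=(x',y')$ by the affine coordinates
\[
u=x'-x,\qquad t=y'-y-\nabla q(x)\cdot u
\]
If $p'\in\mathcal X$, then $|t-q(u)|\leq10d$. Choose $j<k$ with $\ell_j(p)=0$. In the coordinates $(u,t)$, the functions $\ell_k$ and $\ell_j$ are linearly independent linear forms. On $\mathcal X$ we have $\ell_k=0$ and $\ell_j\leq0$. The Gram--Schmidt process thus gives an orthonormal pair $(A_p,B_p)$ in $\IR^{d+1}$ with
\[
A_p\cdot(u,t)=0,\qquad B_p\cdot(u,t)\leq0\qquad\text{for all }p'\in\mathcal X
\]

\emph{Claim.} For every orthonormal pair $(A,B)$ there are a two-dimensional subspace $\Pi\subset\IR^d$ and a number $0<\epsilon<1$, depending only on the pair, with the following property. If the pairs of $p,p'\in\mathcal X$ are both within $\epsilon$ of $(A,B)$, and $\dist(x'-x,\Pi)\leq\epsilon$, then $|x'-x|\leq1/\epsilon$.

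Write $A=(a,\alpha)$ and $B=(b,\beta)$ with $a,b\in\IR^d$, and let $\mathbf e_1,\dots,\mathbf e_d$ be the standard basis. Two points that violate the property satisfy $|u|>1/\epsilon$, $\dist(u,\Pi)\leq\epsilon$, and
\begin{align}\label{eq:frames}
|a\cdot u+\alpha t|\leq\epsilon(|u|+|t|),\qquad b\cdot u+\beta t\leq\epsilon(|u|+|t|)
\end{align}

Suppose first that $(\alpha,\beta)\neq(0,0)$. Take $\Pi=\spn(\mathbf e_1,\mathbf e_2)$ if $\beta\geq0$, and $\Pi=\spn(\mathbf e_3,\mathbf e_4)$ if $\beta<0$. Then $t/|u|^2$ equals $1+O(\epsilon)$ or $-1+O(\epsilon)$, respectively. Dividing \eqref{eq:frames} by $|u|^2$ gives $|\alpha|+|\beta|\lesssim\epsilon$, which is false for small $\epsilon$.

Suppose next that $\alpha=\beta=0$. Then $a$ and $b$ are independent, so the alternating form
\[
\Omega(u,u')=(a\cdot u)(b\cdot u')-(a\cdot u')(b\cdot u)
\]
is nonzero. The quadratic form $q$ vanishes on each of the planes
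\[
\spn(\mathbf e_1\pm\mathbf e_i,\ \mathbf e_2\pm\mathbf e_l),\qquad i,l\geq3,\quad i\neq l
\]
where the two signs are independent. If $\Omega$ vanished on all of them, varying the signs would give $\Omega(\mathbf e_1,\mathbf e_2)=\Omega(\mathbf e_1,\mathbf e_l)=\Omega(\mathbf e_i,\mathbf e_2)=\Omega(\mathbf e_i,\mathbf e_l)=0$ for all such $i,l$. As $d\geq4$, this would mean $\Omega=0$. So one of these planes, which we take as $\Pi$, satisfies
\begin{align}\label{eq:transversal}
|a\cdot u_0|+|b\cdot u_0|\geq c|u_0|\qquad\text{for all }u_0\in\Pi
\end{align}
with $c>0$ depending on the pair. Since $q=0$ on $\Pi$, we have $|t|\lesssim\epsilon|u|+1\lesssim\epsilon|u|$. Thus \eqref{eq:frames} gives $|a\cdot u|\leq C\epsilon|u|$ and $b\cdot u\leq C\epsilon|u|$. Exchanging the roles of $p$ and $p'$ gives $-b\cdot u\leq C\epsilon|u|$ as well. For small $\epsilon$, these bounds contradict \eqref{eq:transversal} at the orthogonal projection $u_0$ of $u$ onto $\Pi$. The claim is proved.

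The set of orthonormal pairs is compact, so finitely many of the neighborhoods in the claim cover it. We fix such a cover, which depends only on $d$. For one of its members, divide the orthogonal projection of $[-1,4M]^d$ onto $\Pi^\perp$ into $O(M^{d-2})$ sets of diameter at most $\epsilon$. Consider the points of $\mathcal X$ whose pairs lie in this member and whose $x$-components project into one given set. By the claim, these $x$-components are within $1/\epsilon$ of each other. They are also at least $2$ apart, so there are $O(1)$ of them. Summing over the sets and over the cover gives $|\mathcal X|\lesssim M^{d-2}$.
\end{proof}

\end{document}
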